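# Solution Compression in Polynomial Time up to Shearer's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local lemma gives a lower bound $Q$ on the fraction of assignments that solve a constraint problem. Derandomization turns this into the existence of a solution with a description of about $\log(1/Q)$ bits. We show that such a description can be found in randomized polynomial time, and expanded in deterministic polynomial time by a fixed decoder that never sees the instance. We assume events over independent bits with efficiently computable conditional probabilities, and probability bounds that are at least inverse polynomial and satisfy Shearer's condition with slack. The length is $(1+o(1))\log(1/Q)$ plus a polynomial in the arity, the inverse slack and the logarithm of the size. The leading constant is optimal. No shared randomness or unproven assumption is used.

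## 1 Introduction

Consider a $k$-SAT formula $\phi$ with $n$ variables and $m$ clauses, in which each clause intersects at most $2^k/e-1$ others. Epstein [Eps22a] proved that $\phi$ has a satisfying assignment of Kolmogorov complexity at most
$$\mathbf K(n)+2em/2^k+\mathbf I(\phi;\mathcal H),$$
up to a logarithmic error. The last term is the information that the halting sequence has about $\phi$. Since $m/2^k\le n/(ek)$, the middle term is much less than $n$ for large $k$. He later bounded the polynomial-time complexity by $2em/2^k+O(\log n)$, for uniformly generated formulas and assuming a circuit lower bound [Eps22b].

These are existence theorems, and their proofs give no efficient way to find the short description. The algorithm of Moser and Tardos [MT10, KS11] finds a solution quickly, but as a string of $n$ bits. Listing its corrections to a simple initial assignment takes $k$ entries per resampling, which can use up the whole saving. We show that a solution can be found and compressed at once. Section 4.1 proves the following.

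**Theorem.** *Let $\phi$ be a $k$-SAT formula in which each clause intersects at most $2^k/e-1$ others. A randomized polynomial-time algorithm outputs, with high probability, a program of length*
$$2m/2^k+(\log nm)^{O(1)}$$
*that takes no input and prints a satisfying assignment of $\phi$ in time polynomial in $nm$.*

The constant 2 cannot be lowered below $\log_2e\approx1.44$, even with unlimited time. Our additive term is larger than Epstein's $O(\log n)$.

The general result is Theorem 2 in Section 3. It is stated with Shearer's polynomial $Q(p)$, the best lower bound on the probability of a solution that follows from the dependency graph and the probability bounds $p$ alone [She85].

**Theorem.** *Suppose each bad event depends on at most $k$ uniform bits and has conditional probabilities computable in polynomial time. Suppose $p_a$ bounds the probability of event $a$, and $e^\gamma p$ satisfies Shearer's condition, where $0<\gamma\le1$. Let $N$ bound the size of the instance, $1/\gamma$ and every $1/p_a$. In randomized time $N^{O(1)}$ one can find a program of length*
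$$(1+o(1))\log\frac1{Q(p)}+\left(\frac{k\log N}{\gamma}\right)^{O(1)}$$
*that prints a solution in time $N^{O(1)}$.*

A natural approach would be to guide the encoder by the marginals of a uniformly random solution. Approximate counting is now possible when $pd^2$ is at most a small constant, where $d$ is the dependency degree [LWYZZ26, JMP26]. It becomes NP-hard long before the existence threshold $pd\approx1$ [BGGGŠ19], so these marginals are not available to us.

We use $Q$ as a pessimistic estimator instead. This idea is due to Harvey, Srivastava and Vondrák [HSV18], who used it to find an uncompressed solution in subexponential time. Our encoder fixes variables permanently, and pays for each bit of description with a matching decrease in a potential close to $\log(1/Q)$.

There are far fewer description bits than variables, so one instruction must fix many variables, and their effects on the potential must add up. Near the boundary of Shearer's region they need not. The main work is to keep the process away from that boundary (Lemmas 3 and 6), and to show that the effects within a pseudorandom block then do add up (Lemmas 7 and 8). Fixing pseudorandom blocks in rounds goes back to Ajtai and Wigderson [AW85].

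## 2 Tools

We write $\log$ for the binary logarithm and $\|c\|$ for the length of a string. Inequalities between vectors are coordinatewise. Real numbers are computed to polynomially many bits. All our tests tolerate inverse-polynomial errors, so we ignore this rounding.

An *instance* has $n$ independent uniform bits and bad events $E_1,\dots,E_m$. Event $E_a$ is determined by a nonempty set $\mathrm{vbl}(a)$ of at most $k$ bits. We require that $\Pr[E_a\mid\rho]$ be computable in polynomial time for every partial assignment $\rho$. A *solution* is an assignment under which no bad event occurs.

Two events are adjacent if they share a bit. Let $\Gamma(a)$ consist of $a$ and its neighbors. For a bit $v$, the set $K_v=\{a:v\in\mathrm{vbl}(a)\}$ is a clique. For $w\in\mathbb R_{\ge0}^m$ and $S\subseteq[m]$ put
$$Q_S(w)=\sum_{I\subseteq S\text{ independent}}\ \prod_{a\in I}(-w_a),\qquad Q=Q_{[m]},\qquad Q^a=Q_{[m]\setminus\Gamma(a)}.$$
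*Shearer's region* $\mathcal S$ is the set of $w\ge0$ with $Q_S(w)>0$ for all $S$. On $\mathcal S$ let $V=-\ln Q$.

### 2.1 Trees

The facts in this subsection are essentially known [SS05, KS11, HSV18, HV20], and the recursion is a form of Weitz's [Wei06]. We prove them in the form we need.

For each $a$, fix an order $<_a$ on $\Gamma(a)$ in which $a$ comes first. A *tree* is a finite rooted tree with labels in $[m]$ such that, at every node with label $a$:

1. the children have distinct labels from $\Gamma(a)$;
2. the subtree of a child labelled $b$ contains no label $c\in\Gamma(a)$ with $c<_ab$.

Every connected part of a tree, rooted at its top node, is again a tree. Let $|T|$ be the number of nodes of $T$, and let $w^T$ be the product of the weights of their labels. Define
$$\mu_a(w)=\sum_{T\text{ with root label }a}w^T,\qquad \Psi(w)=\sum_Tw^T.$$

**Lemma 1.** *A vector $w\ge0$ is in $\mathcal S$ if and only if $\Psi(w)<\infty$. In that case $\mu_a=w_aQ^a/Q$ and $V(w)=\sum_Tw^T/|T|$.*

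**Proof.** For $a\in S$, let $F(a,S)$ be the total weight of the trees with root label $a$ and all labels in $S$. With $S_{ab}=S\setminus\{c\in\Gamma(a):c<_ab\}$,
$$F(a,S)=w_a\prod_{b\in\Gamma(a)\cap S}\bigl(1+F(b,S_{ab})\bigr).\tag{1}$$
Call finite numbers $\bar F(a,S)\ge0$ a *supersolution* if they satisfy (1) with $\ge$ in place of equality. Induction on the height of the trees gives $F\le\bar F$.

We have $Q_S=Q_{S-a}-w_aQ_{S\setminus\Gamma(a)}$. If $w\in\mathcal S$, the numbers $Q_{S-a}/Q_S-1=w_aQ_{S\setminus\Gamma(a)}/Q_S$ satisfy (1), because the product telescopes. Hence $\Psi(w)<\infty$.

Now let $\Psi(w)<\infty$. We show by induction on $|S|$ that $Q_S>0$ and $1+F(a,S)=Q_{S-a}/Q_S$. The first factor of the product in (1) is $1+F(a,S)$. The others involve smaller sets and telescope to $Q_{S\setminus\Gamma(a)}/Q_{S-a}$. So $F=F(a,S)$ satisfies $F=(1+F)(1-Q_S/Q_{S-a})$, which gives both claims. The formula for $\mu_a$ follows.

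Finally $\partial Q/\partial w_a=-Q^a$, so $\frac{d}{d\theta}V(e^\theta w)=\Psi(e^\theta w)$. Integrate over $\theta\le0$. $\square$

Consequently, for $w\in\mathcal S$ and any set $K$,
$$\ln\frac{Q_{S\setminus K}}{Q_S}=\sum\left\{\frac{w^T}{|T|}:\ T\text{ has all labels in }S\text{ and some label in }K\right\}.\tag{2}$$

**Lemma 2.** *Let $w\in\mathcal S$.*

*(a) The region $\mathcal S$ is open in $\mathbb R^m_{\ge0}$ and closed downward, and $Q$ is decreasing on it.*

*(b) A continuous path in $\mathbb R^m_{\ge0}$ that starts at $w$ and has $Q>0$ throughout stays in $\mathcal S$.*

*(c) If $w'$ differs from $w$ only on a clique, then $Q(w')=Q(w)-\sum_a(w'_a-w_a)Q^a(w)$.*

*(d) If $w'\ge w$ and $\delta=\sum_a(w'_a-w_a)Q^a(w)/Q(w)<1$, then $w'\in\mathcal S$ and $Q(w')\ge(1-\delta)Q(w)$. In particular, if $\Psi(w)\le P$ with $P\ge1$, then $\Psi((1+\frac1{2P})w)\le3P$.*

*(e) If $e^sw\in\mathcal S$ with $s>0$, then $\Psi(w)\le m/s$.*

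**Proof.** Part (a) follows from the definition and Lemma 1. It gives $Q_S\ge Q$ on $\mathcal S$. These inequalities would persist at a first exit point, which proves (b). Part (c) holds because an independent set meets a clique at most once.

For (d), move along the segment from $w$ to $w'$. While we are in $\mathcal S$, each $Q^a=-\partial Q/\partial w_a$ is at most its initial value. So $Q\ge(1-\delta)Q(w)$, and by (b) there is no exit. The second claim follows from $\mu_a=w_aQ^a/Q$.

For (e), multiply coordinate $a$ of $w$ by $1+s$. The result is in $\mathcal S$, so (c) gives $1-s\mu_a(w)>0$. $\square$

### 2.2 Slack

By Lemma 2(d), weights can be raised by a relative amount of about $1/\Psi$. We need more room than this. A bound on one further moment gives the exponent $3/4$ in place of $1$.

**Lemma 3.** *Let $w\in\mathcal S$ be positive and let $A,\Lambda\ge1$. Suppose $\sum_T|T|w^T\le A$, and $\ln(A/w_a)\le\Lambda$ for all $a$. Then $e^sw\in\mathcal S$ for $s=\frac13A^{-3/4}\Lambda^{-1/2}$.*

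**Proof.** Let $\chi(a,S)$ be the derivative at $\theta=0$ of $\ln F(a,S)$, evaluated at $e^\theta w$. Using (1), and then (2),
$$\chi(a,S)-1=\sum_{b\in\Gamma(a)\cap S}\frac{F(b,S_{ab})\chi(b,S_{ab})}{1+F(b,S_{ab})}=\sum_T w^T.$$
The last sum is over trees with all labels in $S$ and some label in $\Gamma(a)$. Thus $\chi(a,S)\le\chi_a:=\chi(a,[m])$.

Since $\ln(Q^a/Q)=\ln(\mu_a/w_a)\le\Lambda$, Cauchy–Schwarz and (2) give
$$\chi_a\le1+\sqrt{A\Lambda}\le2\sqrt{A\Lambda}.$$
In particular $s\chi_a\le1$. Also $\sum_a\mu_a\chi_a=\sum_T|T|w^T\le A$.

Put $u_a=w_ae^{s-s^2\chi_a^2/2}$ and $\bar F=F\cdot(1+s\chi)$. Then
$$u_a\prod_b\bigl(1+\bar F(b,S_{ab})\bigr)\le\frac{u_a}{w_a}F(a,S)\,e^{s(\chi(a,S)-1)}\le\bar F(a,S),$$
where the last step uses $e^{x-x^2/2}\le1+x$ for $x\ge0$. So $\bar F$ is a supersolution for $u$. Hence $u\in\mathcal S$ and $\mu_a(u)\le2\mu_a(w)$.

Now apply Lemma 2(d) to $u$ and $e^sw$. This is allowed because
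$$\delta=\sum_a\mu_a(u)\bigl(e^{s^2\chi_a^2/2}-1\bigr)\le2s^2\sum_a\mu_a(w)\chi_a^2\le4s^2A^{3/2}\Lambda^{1/2}<1.\qquad\square$$

### 2.3 Estimation

The algorithm of [HSV18] for $Q$ takes time exponential in the square root of the inverse slack. We need a polynomial dependence. The method below, a subsampled dynamic program analyzed through overlaps of derivation trees, is adapted from Meel and de Colnet [MC26].

**Lemma 4.** *There is a randomized algorithm that takes an integer $P\ge\max(m,2)$ and a vector $w$ with all $w_a\ge1/P$, runs in time $P^{O(1)}$, and either gives up or returns estimates. With probability at least $1-2^{-P}$, both of the following hold.*

1. *If $\Psi(w)\le P$, it returns estimates.*
2. *If it returns estimates, then $w\in\mathcal S$, and they are within $1/P$ of $V(w)$ and of each $\mu_a(w)$.*

**Proof.** First assume only that $\Psi=\Psi(w)\le6P$ and that all $w_a\ge\omega:=1/(2P^2)$. It suffices to estimate $\sum_T\varphi(T)w^T$ for an easily computed $\varphi$ with values in $[0,1]$. By Lemma 2(d), the trees with more than $J$ nodes have total weight at most $18P(1+\frac1{12P})^{-J}$. This is at most $1/(2P)$ for some $J=P^{O(1)}$.

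*The estimator.* List the nodes of a tree in preorder, visiting children in the orders $<_a$. A tree with at least two nodes splits into two *halves*: the subtree of the last child of the root, and the rest. These form a suffix and a prefix of the list.

A *record* is an interval $[i,j]\subseteq[1,J]$ together with a tree on $j-i+1$ nodes, each node carrying a tag from $[M]$. Its halves are records on the corresponding subintervals. Repeated splitting produces its *parts*, of which there are fewer than $2J$, counting the record itself.

Give each record an independent coin. It succeeds with probability $w_a$ for a single node labelled $a$, and with probability $1/M$ otherwise. A record is *alive* if the coins of all its parts succeed.

A record with tree $T$ is alive with probability $w^TM^{1-|T|}$, and $T$ has $M^{|T|}$ taggings. So each interval has at most $M\Psi$ live records in expectation, and disjoint intervals are independent. We list all live records from short intervals to long ones, tossing the coin of a larger record only when both halves are alive. The expected time is polynomial in $M$ and $P$.

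Let $Y$ be $1/M$ times the sum of $\varphi(T)$ over the live records whose interval starts at 1. Then $\mathbf EY=\sum_{|T|\le J}\varphi(T)w^T$.

*The variance.* Two records with no common part are independent. Otherwise their maximal common parts occupy $r\ge1$ disjoint intervals. Fix the first record and these parts, which can be chosen in at most $(2J)^r$ ways.

Suppose the second record has $j$ nodes outside the common parts. Given that the first is alive, the second is alive with probability $M^{-(j+r-1)}$ times the product of the weights of these $j$ nodes.

From the second record, delete all nodes of the common parts except their roots. The deleted set is closed under descendants, so a tree $T^*$ remains. The product of weights is at most $\omega^{-r}w^{T^*}$. Since the positions of the common parts are fixed, the second record is determined by $T^*$ and $j$ tags. The conditional probabilities therefore sum to at most $M^{1-r}\omega^{-r}\Psi$. Summing over the first record gives
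$$\mathrm{Var}\,Y\le\Psi^2\sum_{r\ge1}\left(\frac{2J}{M\omega}\right)^r.$$
For a suitable $M=P^{O(1)}$, Chebyshev's inequality gives error at most $1/(2P)$ with probability $0.9$. We cut off slow runs and take a median of polynomially many runs.

*Removing the assumption.* Give up if some $w_a\ge1$. Otherwise run the above on $zw$, increasing $z$ from $1/(2m)$ to $1$ by factors of $1+\frac1{4P}$, with the last step shortened if necessary. Give up if an estimate of $\Psi(zw)$ exceeds $P+1$.

At the first point $\Psi\le1$, by Lemma 2(d) applied to the zero vector. If we continue past a point, then $\Psi\le P+2\le2P$ there. So $\Psi\le6P$ at the next point, again by Lemma 2(d). $\square$

### 2.4 Product Distributions

**Theorem 1** ([Nis92]). *For all $n\ge2$, $W$ and $\delta>0$ there is a generator $\mathcal G:\{0,1\}^D\to\{0,1\}^n$ with $D=O(\log n\log(nW/\delta))$, computable in time polynomial in $n$ and $D$, with the following property. For every width-$W$ branching program that reads $n$ bits once and in order, the acceptance probabilities on a uniform string and on $\mathcal G$ of a uniform seed differ by at most $\delta$.*

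The next lemma describes a string by its indices in a list of candidates, as in [HJMR10, HPH19]. The list is made cheap by Theorem 1 and two-point sampling [CG89].

**Lemma 5.** *Let $N\ge n$ be sufficiently large and let $L=\lceil\log N\rceil$. Given $B\subseteq[n]$ and distributions $\pi_v$ on $\{0,1\}$ for $v\in B$, a randomized algorithm finds in time $N^{O(1)}$, with probability at least $0.8$, a self-delimiting string $c$ and an assignment $x\in\{0,1\}^B$ such that*
$$\sum_{v\in B}\log(2\pi_v(x_v))\ge\bigl(1-O(L^{-1/2})\bigr)\|c\|-O(L^3).$$
*The assignment $x$ is computable from $(c,B,n,N)$ in deterministic time $N^{O(1)}$.*

**Proof.** Let $I_v\in[0,1]$ be the mean of $\log(2\pi_v(b))$ for $b\sim\pi_v$, and let $I=\sum_vI_v$. The inequality $y\ln^2y\le(y-1)^2$ and Pinsker's inequality show that the variance of $\log(2\pi_v(b))$ is at most $3I_v$.

Let $g$ be the least power of two that is at least $\max(1,I/L)$. Split $B$ into $g$ groups by an $L$-wise independent hash function, described by $O(L^2)$ bits. Let $I(j)$ be the sum of $I_v$ over group $j$.

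Consider the sum of $I_{v_1}\cdots I_{v_L}$ over ordered tuples of distinct members of group $j$. Its mean is at most $L^L$, and it is at least $(5L)^L$ if $I(j)>6L$. So all $I(j)\le6L$, except with probability $g5^{-L}=o(1)$. Fix such a hash function.

The *score* of a string $y$ on group $j$ is the sum of $\log(2\pi_v(y_v))$ over the group. Under $\prod_v\pi_v$ it lies within $6\sqrt L$ of $I(j)$ with probability at least $1/2$. Under the uniform distribution this event therefore has probability at least
$$\delta_j=2^{-I(j)-6\sqrt L-1}\ge2^{-7L}.$$

Say that $y$ *passes* test $j$ if its score, with each term rounded down to a multiple of $1/n$, is at least $I(j)-6\sqrt L-1$. A uniform string passes with probability at least $\delta_j$. Each term is at most 1, so we may reject once the partial sum is more than $n$ below the threshold. The test is thus a branching program of width $O(N^2)$. Take $\mathcal G$ from Theorem 1 with error $2^{-8L}$. Its output passes with probability at least $\delta_j/2$.

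A random affine map over $\mathbb F_2$, described by $O(L^3)$ bits, gives $2^{9L}$ pairwise independent seeds. Let $i_j$ be the index of the first seed whose output passes test $j$. By Chebyshev's inequality, none of the first $M$ passes with probability at most $2/(M\delta_j)$. So all $i_j$ exist with probability $1-o(1)$, and the positive part of $\log i_j-\log(1/\delta_j)$ has mean $O(1)$ on that event. By Markov's inequality, with probability at least $0.9$,
$$\sum_j\log i_j\le I+O(g\sqrt L).$$

Let $c$ consist of $g$, the hash function, the affine map and the indices, each index written with $\log i_j+O(\log L)$ bits. On group $j$, let $x$ agree with the output of seed $i_j$. Then $\|c\|\le I+O(g\sqrt L+L^3)$, and the total score is at least $I-O(g\sqrt L)$. The lemma follows because $g\le2I/L+1$. $\square$

## 3 Compression

**Theorem 2.** *There are a randomized encoder and a deterministic decoder with the following property. The encoder receives an instance, numbers $p_a\ge\Pr[E_a]$, and $\gamma\in(0,1]$ with $e^\gamma p\in\mathcal S$. Let $N\ge2$ be an integer that bounds $n$, $m$, the input length, $1/\gamma$ and every $1/p_a$. In time $N^{O(1)}$, and with probability at least $1-1/N$, the encoder outputs a self-delimiting string $c$ with*
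$$\|c\|\le\left(1+O\!\left(\frac1{\sqrt{\log N}}\right)\right)\log\frac1{Q(p)}+O\!\left(\left(\frac{k\log N}{\gamma}\right)^{150}\right)$$
*such that the decoder, given only $c$, prints a solution in time $N^{O(1)}$.*

Prefixing $c$ with a fixed program for the decoder gives the program promised in the introduction. We have not tried to reduce the exponent 150.

### 3.1 The Potential

We may assume that $k\le n$ and that $N$ exceeds a large absolute constant. Put
$$\ell=\ln N,\qquad Z=k\ell/\gamma,\qquad\beta=\gamma/\ell^2,\qquad\eta=\beta/k.$$
Let $h$ be the least power of $2^{10}$ that is at least $2V(p)+2+Z^{150}$. By Lemma 2(e), $V(p)\le\Psi(p)\le N^2$, so $h=N^{O(1)}$.

The encoder tries every possible value of $h$ under a polynomial time limit, and keeps the shortest string that decodes to a solution. We may therefore assume that it knows $h$. Put
$$\alpha=h^{-4/5},\quad\sigma=h^{-9/10},\quad\lambda=\beta/\alpha,\quad A=8h/\beta^2,\quad R=\lceil3\ell/\sigma\rceil,\quad\tau=\beta/(4R).$$

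A *state* is a partial assignment $\rho$ together with a number $\theta\in[0,\beta]$. Let $\mathrm{free}(a)$ count the unassigned bits of $\mathrm{vbl}(a)$. The weights of the state are
$$w_a=e^{\theta+\eta\,\mathrm{free}(a)}\bigl(\Pr[E_a\mid\rho]+\beta p_a\bigr)\ge N^{-3}.$$
The dependency graph stays fixed throughout. The state is *valid* if $w\in\mathcal S$. Validity implies $w_a<1$, so a valid state with no free bits is a solution.

For any vector write $w^-=e^{-\alpha}w$. The potential of a valid state is
$$U(w)=(1+\lambda)V(w)-\lambda V(w^-)=\sum_T\frac{w^T}{|T|}\Bigl(1+\lambda\bigl(1-e^{-\alpha|T|}\bigr)\Bigr).$$
It is increasing in $w$, and $U\ge V\ge0$.

We start with $\rho$ empty and $\theta=\beta$. Then $w\le e^{3\beta}p$, so the initial potential $U_0$ is at most $V(e^{4\beta}p)$. In the latter sum, trees with at most $8\ell/\gamma$ nodes contribute at most $e^{32/\ell}V(p)$. Since $4\beta\le\gamma/4$, larger trees contribute at most $e^{-2\ell}\Psi(e^{\gamma/2}p)\le2$. Hence
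$$U_0\le e^{32/\ell}V(p)+2\le h.\tag{3}$$

### 3.2 Fixing One Bit

Consider a valid state and a free bit $v$. Let $w^{v,b}$ be the weights after setting $v=b$, with $\theta$ unchanged. Put
$$r_v(b)=\frac{Q(w^{v,b})}{Q(w)},\qquad r_v^-(b)=\frac{Q((w^{v,b})^-)}{Q(w^-)}.$$
Call $b$ *safe* for $v$ if both ratios are at least $\eta/4$. Then $w^{v,b}\in\mathcal S$ by Lemma 2(b,c), and the decrease in potential is
$$f_v(b)=U(w)-U(w^{v,b})=(1+\lambda)\ln r_v(b)-\lambda\ln r_v^-(b).$$

**Lemma 6.** *We have $\sum_b\frac12e^{f_v(b)}\ge1$, where the sum is over the values $b$ for which both ratios are at least $\eta/2$.*

**Proof.** Let $u^b$ be $w^{v,b}$ with the coordinates in $K_v$ multiplied by $e^\eta$. Then $w=(u^0+u^1)/2$, and these three vectors agree outside $K_v$. On the segment from $u^0$ to $u^1$, both $Q(u)$ and $Q(u^-)$ are affine. By Lemma 2(b), a point of the segment is in $\mathcal S$ exactly when $Q(u)>0$.

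Define $W(u)=e^{-U(u)}=Q(u)^{1+\lambda}/Q(u^-)^\lambda$ on $\mathcal S$, and $W(u)=0$ elsewhere. The function $x^{1+\lambda}/y^\lambda$ is convex for $x,y>0$. Also $0\le W\le Q$ on $\mathcal S$, so $W$ tends to 0 where the segment leaves $\mathcal S$. Thus $W$ is convex on the whole segment, and
$$W(w)\le\tfrac12W(u^0)+\tfrac12W(u^1).$$

Suppose $u^b\in\mathcal S$. Since $w^{v,b}\le u^b$, we have $W(u^b)\le W(w^{v,b})$. Moreover
$$Q(w^{v,b})=e^{-\eta}Q(u^b)+(1-e^{-\eta})Q_{[m]\setminus K_v}(w)\ge\tfrac\eta2Q(w).$$
The same calculation applies to $w^-$, because $(u^b)^-\in\mathcal S$. Dividing the convexity inequality by $W(w)$ finishes the proof. $\square$

### 3.3 Fixing a Block

Let $n_v(T)$ count the nodes of $T$ with label in $K_v$. For a set $D$ of bits let $n_D(T)=\prod_{v\in D}n_v(T)$. For a set $B$ of free bits, define its *interaction* $\Xi(B)$ by
$$e_r(T)=\left(\frac{12}\eta\right)^r\sum_{D\subseteq B,\ |D|=r}n_D(T),\qquad\Xi(B)=\sum_T\frac{w^T}{|T|}\sum_{r\ge2}e_r(T).$$

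**Lemma 7.** *Suppose the state is valid, $\Xi(B)\le1/4$, and $x_v$ is safe for every $v\in B$. Let $w'$ be the weights after assigning $x$ to $B$, with $\theta$ unchanged. Then $w'\in\mathcal S$ and*
$$U(w')\le U(w)-\sum_{v\in B}f_v(x_v)+2(1+2\lambda)\,\Xi(B).$$

**Proof.** Let $w(y)$, for $y\in[0,1]^B$, be the multilinear function whose value at the indicator of $D$ is the weight vector after assigning $x$ to $D$ only. It is nonnegative, and $w_a(y)$ depends only on the coordinates in $\mathrm{vbl}(a)$. Nonadjacent events have disjoint sets of bits, so
$$q(y)=Q(w(y))/Q(w)$$
is also multilinear.

Assigning $j$ bits multiplies a weight by at most $2^j$. By Möbius inversion, the coefficients of $w_a(y)$ are bounded in absolute value by those of
$$w_a\prod_{v\in B\cap\mathrm{vbl}(a)}(1+3y_v).$$
For nonempty $D\subseteq B$, let $\kappa_D$ be the coefficient of $\prod_{v\in D}y_v$ in the Taylor series of $V(w(y))$ at 0. Since $\mathcal S$ is open, the series of Lemma 1 converges absolutely near $y=0$. Therefore
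$$|\kappa_D|\le3^{|D|}\sum_T\frac{w^T}{|T|}\,n_D(T).\tag{4}$$

Near 0 we have $q(y)=\exp(V(w)-V(w(y)))$. The coefficient of $\prod_{v\in D}y_v$ in $q$ is thus the sum, over the partitions of $D$, of the product of $-\kappa_{D'}$ over the parts $D'$. There are no other monomials, because $q$ is multilinear. Collecting the singletons gives the polynomial identity
$$q(s\mathbf 1)=\sum_{\mathcal D}\ \prod_{D\in\mathcal D}\bigl(-s^{|D|}\kappa_D\bigr)\prod_{v\in B\setminus\bigcup\mathcal D}(1-s\kappa_{\{v\}}).$$
Here $\mathcal D$ ranges over the families of disjoint subsets of $B$, each of size at least 2.

We have $1-\kappa_{\{v\}}=r_v(x_v)\ge\eta/4$, so $1-s\kappa_{\{v\}}\ge\eta/4$ for $s\in[0,1]$. By (4),
$$\left|\frac{q(s\mathbf 1)}{\prod_{v\in B}(1-s\kappa_{\{v\}})}-1\right|\le\prod_{|D|\ge2}\Bigl(1+(4/\eta)^{|D|}|\kappa_D|\Bigr)-1\le e^{\Xi(B)}-1<1.$$
So $Q$ is positive along the path $w(s\mathbf 1)$, and $w'\in\mathcal S$ by Lemma 2(b).

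Taking $s=1$ shows that $V(w)-V(w')$ is within $2\Xi(B)$ of $\sum_v\ln r_v(x_v)$. The same argument applies to $w^-$ and $r_v^-$, with a smaller interaction. Combine the two estimates with coefficients $1+\lambda$ and $-\lambda$. $\square$

Call a valid state *calm* if $\Psi(w)-\Psi(w^-)\le3\alpha A$.

Let $t=\lceil\ell^2\rceil$. A *random block* contains each free bit with probability $\sigma$, and these choices are $2t$-wise independent. Since $1/\sigma$ is a power of two, such a block is given by a random polynomial of degree less than $2t$ over a binary field of size $N^{O(1)}$. Its description has $O(\ell^3)$ bits.

**Lemma 8.** *In a calm state, a random block has $\Xi(B)\le Z^{11}h^{-4/5}$ with probability at least $0.9$.*

**Proof.** Since $xe^{-x}\le1-e^{-x}$, calmness gives $\sum_T|T|(w^-)^T\le3A$. Apply Lemma 3 to $w^-$, with $\Lambda=O(\ell)$. The slack it provides is at least $h^{-3/4}Z^{-4}\ge3\alpha$. Thus $e^{2\alpha}w\in\mathcal S$, and Lemma 2(e) gives
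$$\sum_Tw^Te^{\alpha|T|}\le m/\alpha=N^{O(1)}.\tag{5}$$

Put $s=12k\sigma/\eta$. Since $h\ge Z^{150}$, we have $s\le\alpha/\ell^2$. As $\sum_vn_v(T)\le k|T|$,
$$\mathbf E\,e_r(T)\le(s|T|)^r/r!\qquad\text{for }r\le2t.\tag{6}$$
Call a quantity *negligible* if it is at most $e^{-\Omega(\ell^2)}$. We bound three portions of $\Xi(B)$.

*Terms with $2\le r<t$.* By (6), their expected sum is at most
$$\sum_T\frac{w^T}{|T|}\bigl(e^{s|T|}-1-s|T|\bigr).$$
The trees with $|T|>\ell^2/\alpha$ contribute negligibly, by (5). For the other trees, $s|T|\le1$ and $|T|\le2\ell^2(1-e^{-\alpha|T|})/\alpha$. By calmness they contribute at most
$$s^2\sum_{|T|\le\ell^2/\alpha}|T|w^T\le6\ell^2s^2A=O(Z^{10}h^{-4/5}).$$
By Markov's inequality this portion is $O(Z^{10}h^{-4/5})$ with probability at least $0.95$.

*Very large trees.* For every $B$ we have $\sum_re_r(T)\le(1+12|T|/\eta)^n$. Choose $J=N^{O(1)}$ with $J\ge\ell^2/\alpha$ such that this is at most $e^{\alpha|T|/2}$ whenever $|T|>J$. By (5), these trees contribute negligibly.

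*Terms with $r\ge t$ and $|T|\le J$.* Limited independence does not bound all of these directly, so we cut the trees. Let
$$G_r=\sum_{|T|\le J}w^Te_r(T).$$
This is a weighted count of trees with $r$ *marks*. A marking places $r$ distinct bits $v\in B$ on nodes, each $v$ on a node with label in $K_v$.

Take a tree with $r\ge t$ marks. Let $u$ be a lowest node whose subtree has at least $t$ marks. Every child subtree of $u$ has fewer than $t$. Collect child subtrees of $u$, and individual marks on $u$, until the number $i$ of collected marks lies in $[t,2t]$. Detach what was collected and give it a copy of $u$ as its root.

This produces two trees, with $i$ and $r-i$ marks. Together with the position of $u$, they determine the original marked tree. The weight of $u$, which is at least $N^{-3}$, is now counted twice. Hence
$$G_r\le JN^3\sum_{i=t}^{\min(2t,r)}G_iG_{r-i}\qquad(r\ge t).$$
With $\zeta=JN^3\sum_{i=t}^{2t}G_i$, it follows that $\sum_{r\ge t}G_r\le\zeta\sum_{r\ge0}G_r$. All these sums are finite.

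By (5) and (6), $\mathbf EG_i\le(s/\alpha)^iN^{O(1)}\le2^{-i}N^{O(1)}$ for $i\le2t$. So with probability at least $0.95$, the number $\zeta$ is negligible and $\sum_{r<t}G_r\le N^{O(1)}$. In that case
$$\sum_{r\ge t}G_r\le2\zeta\sum_{r<t}G_r$$
is negligible too. Adding the three portions proves the lemma. $\square$

### 3.4 The Encoder

**Proof of Theorem 2.** All estimates come from Lemma 4 with a sufficiently large $P=N^{O(1)}$. Polynomially many calls are made, so we may assume that all of them succeed. Let $\varepsilon=O(\ell^{-1/2})$ be the relative loss in Lemma 5.

While the set $X$ of free bits is nonempty, the encoder performs the following round.

1. Lower $\theta$ by $\tau$. Keep doing so as long as the estimate of $\Psi(w)-\Psi(w^-)$ exceeds $2\alpha A$.
2. For each $v\in X$, compute a distribution $\pi_v$, supported on safe values, with $\ln(2\pi_v(b))\le f_v(b)+1/n$ on its support.
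3. If $|X|>100/\sigma$, draw a random block $B$. Otherwise let $B$ consist of the first free bit. Apply Lemma 5 to get $x\in\{0,1\}^B$. The *instruction* $c$ consists of the description of the random block, if any, and the string from Lemma 5.
4. Let $w''$ be the weights after assigning $x$ to $B$ and lowering $\theta$ by $\tau$. Accept if Lemma 4 does not give up on $w''$ or $(w'')^-$, and estimates of the two potentials, each accurate to within 1, satisfy
$$U(w'')\le U(w)-(1-\varepsilon)\|c\|\ln2+Z^{12}.\tag{7}$$
For a random block, also require $|B|\ge\sigma|X|/2$. On acceptance, record $c$ and move to the new state. Otherwise return to step 3.

The output consists of $n$, $N$, $h$ and the recorded instructions. The decoder keeps track of $X$ and executes the instructions in order. It needs nothing else.

*The steps can be carried out.* Each round begins in a valid state, by Lemma 4 and the acceptance rule. After $\theta$ is lowered, $\Psi(w)\le m/\tau$ by Lemma 2(e), so the estimates in step 1 are available. Since $\alpha A\ge1$, we can make their error at most $\alpha A$. Step 1 then ends in a calm state.

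For step 2, Lemma 2(c) gives
$$r_v(b)=1-\sum_{a\in K_v}\mu_a(w)\bigl(w_a^{v,b}/w_a-1\bigr),$$
where $|w_a^{v,b}/w_a-1|\le1$. The same holds for $r_v^-(b)$ with $\mu_a(w^-)$. Keep the values $b$ for which both estimated ratios are at least $\eta/3$. They are safe, and they include all the values in Lemma 6. Estimate their $f_v(b)$ to within $1/(2n)$, and let $\pi_v(b)$ be proportional to the exponential of the estimate. Lemma 6 gives the required inequality.

*Each attempt is accepted with probability at least $1/2$.* A random block is too small with probability at most $0.04$, by Chebyshev's inequality. The conclusions of Lemmas 8 and 5 fail with probability at most $0.1$ and $0.2$. A single bit has interaction 0.

Suppose none of these failures occurs. Then $\Xi(B)\le Z^{11}h^{-4/5}\le1/4$. The sum in Lemma 5 is finite, so every $x_v$ is safe. Since $\lambda\le h^{4/5}$, Lemma 7 gives $w'\in\mathcal S$ and
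$$U(w')\le U(w)-(1-\varepsilon)\|c\|\ln2+O(\ell^3)+6Z^{11}.$$
As $w''=e^{-\tau}w'$, we have $U(w'')\le U(w')$ and $\Psi(w'')\le m/\tau$. So Lemma 4 does not give up, and the estimates satisfy (7).

*There are at most $R$ rounds.* A round with a random block shrinks $X$ by a factor of at most $1-\sigma/2$. So there are at most $2\ell/\sigma+1$ such rounds. There are at most $100/\sigma$ others.

*The parameter $\theta$ stays nonnegative.* An accepted instruction raises $U$ by at most $Z^{12}+2$. Since $h\ge Z^{150}$,
$$R(Z^{12}+2)\le h/\ell.\tag{8}$$
By (3), and because $U\ge0$, all decreases of $U$ together are at most $2h$.

The derivative of $U$ in $\theta$ is increasing and is at least $\lambda(\Psi(w)-\Psi(w^-))$. Consider a decrement in step 1 after which the loop continues. It ends at a point with $\Psi(w)-\Psi(w^-)>\alpha A$. So it lowered $U$ by at least $\tau\lambda\alpha A=8h\tau/\beta$. These decrements therefore total at most $\beta/4$.

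There are at most $2R$ other decrements, and they total at most $\beta/2$. These bounds apply to every initial segment of the run, so by induction $\theta\ge\beta/4$ throughout.

*Conclusion.* There are at most $\beta/\tau=4R$ decrements. Except with probability $R2^{-N}$, no round needs more than $N$ attempts. So the running time is $N^{O(1)}$. The final state is valid and has no free bits, so it is a solution.

Summing (7) over the rounds and using (3) and (8),
$$(1-\varepsilon)\ln2\sum\|c\|\le e^{32/\ell}V(p)+2+h/\ell.$$
Finally, $h=O(V(p)+Z^{150})$ and $V(p)/\ln2=\log(1/Q(p))$, and the header has $O(\ell)$ bits. This gives the stated length. $\square$

### 3.5 A Lower Bound

Negating some of the bits of an instance changes neither its dependency graph nor its event probabilities.

**Proposition 1.** *Suppose a fraction $\delta>0$ of all assignments solve an instance. Fix any decoder, computable or not, and negate a uniformly random set of bits. With probability at least $1-2^{-r}$, no string shorter than $\log(1/\delta)-r-1$ decodes to a solution.*

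**Proof.** There are at most $2^{-r}/\delta$ such strings. Each decodes to a solution with probability at most $\delta$. $\square$

If adjacent events are mutually exclusive and $p_a=\Pr[E_a]$, then inclusion–exclusion gives $\delta=Q(p)$. On such instances the leading term of Theorem 2 is optimal, even among encoders and decoders with no time limit.

## 4 Examples

The three examples are taken from [Eps22a]. We say that a solution *can be compressed to $s$ bits* if a randomized polynomial-time algorithm finds, with high probability, a program of length $s+O(1)$ that takes no input and prints a solution. Both running times are polynomial in the size of the instance. The symmetric local lemma condition needs no added slack.

**Corollary 1.** *Suppose every event of an instance has probability at most $p$, and $ep\,|\Gamma(a)|\le1$ for all $a$. Let $N\ge4$ bound $n$, $m$ and the input length. Then a solution can be compressed to $2mp+(k\log N)^{O(1)}$ bits.*

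**Proof.** Since $|\Gamma(a)|\le m$, we may raise $p$ to at least $1/(em)$. Put $d=1/(ep)$. For $z\mathbf 1\in\mathcal S$, let $y=y(z)=d\max_a\mu_a(z\mathbf 1)$.

Partition $\Gamma(a)$ into at most $k$ cliques. For a clique $K$, Lemma 2(c) gives $Q_{[m]\setminus K}/Q=1+\sum_{b\in K}\mu_b$. By (2), $Q^a/Q$ is at most the product of these ratios. The AM–GM inequality gives
$$y\le zd\,(1+y/k)^k.\tag{9}$$

Let $\gamma=1/(4k)$. Since $(1+1/k)^k<e^{1-\gamma}$, inequality (9) excludes $y=1$ for $z\le e^\gamma p$. By continuity, $y<1$ and $\Psi<m/d$ in this range for as long as $z\mathbf 1$ is in $\mathcal S$. By monotone convergence and Lemma 1 there is no first exit point. So $e^\gamma p\mathbf 1\in\mathcal S$.

For $z\le p$ write $zd=ue^{-u}$ with $u\in[0,1]$. By (9), $ye^{-y}\le ue^{-u}$, and so $y\le u$. Therefore
$$V(p\mathbf 1)=\int_0^p\Psi(z\mathbf 1)\frac{dz}z\le\frac md\int_0^1(1-u)\,du=\frac{emp}2.$$
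Thus $\log(1/Q)<1.97mp$. Apply Theorem 2 with $N$ enlarged by a sufficiently large constant factor. $\square$

### 4.1 k-Sat

**Theorem 3.** *Let $\phi$ have $n$ variables and $m$ clauses, each on $k$ distinct variables. If every clause intersects at most $2^k/e-1$ others, then a satisfying assignment can be compressed to $2m/2^k+(\log nm)^{O(1)}$ bits.*

**Proof.** If $k\le\lceil\log(em)\rceil$, apply Corollary 1 with $p=2^{-k}$. Otherwise shorten every clause to $\lceil\log(em)\rceil$ literals and apply it with $p=1/(em)$. $\square$

For clauses on disjoint variables, $\delta=(1-2^{-k})^m$. By Proposition 1, most choices of signs then require $(\log e)m/2^k-O(1)$ bits.

### 4.2 Hypergraph-Coloring

A 2-coloring of a hypergraph is *proper* if every edge receives both colors. Under the hypothesis below, the main term of the existence bound in [Eps22a] is $4em/2^k$.

**Theorem 4.** *Suppose a hypergraph has $n$ vertices and $m$ edges, every edge has at least $k$ vertices, and every edge meets at most $2^{k-1}/e$ edges, counting itself. Then a proper 2-coloring can be compressed to $4m/2^k+(\log nm)^{O(1)}$ bits.*

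**Proof.** Shrink every edge to $k'=\min(k,\lceil\log(em)\rceil+1)$ vertices. Its bad event is that it is monochromatic, which has probability $p=2^{1-k'}$. If $k'=k$, the hypothesis of Corollary 1 is given. If $k'<k$, it holds because $p\le1/(em)$, and then $2mp\le1$. $\square$

### 4.3 Vertex-Disjoint-Cycles

We state this example for directed graphs. The main term of the bound in [Eps22a] is $2n/k^2$.

**Theorem 5.** *Let $G$ be a simple directed graph on $n$ vertices with all in-degrees and out-degrees equal to $k\ge10$. Let $q=\lfloor k/(3\ln k)\rfloor$. A partition of the vertices into $q$ classes, each containing a directed cycle, can be compressed to $4n/k^3+(k\log n)^{O(1)}$ bits.*

**Proof.** Give each vertex $\lceil2\log k\rceil$ bits, and read them modulo $q$ as its class. Each class has probability at least $(1-1/k)/q$.

For each vertex, it is a bad event that none of its out-neighbors is in its class. For each class, it is a bad event that no out-neighbor of the first vertex is in that class. If all $n+q$ events are avoided, then every class is nonempty and every vertex has an out-neighbor in its own class. So every class contains a cycle.

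Each event has probability at most $e^{-(k-1)/q}\le k^{-3+3/k}\le2k^{-3}$. Also
$$|\Gamma(a)|\le(k+1)^2+q\le k^3/(2e).$$
Given a partial assignment, the classes of the vertices are independent and their distributions can be tabulated. So conditional probabilities are computable in polynomial time. Each event depends on $O(k\log k)$ bits. Apply Corollary 1 with $p=2k^{-3}$. $\square$
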